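# Q-Backup: The Copy Complexity of Bellman Updates on Amplitude-Encoded Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Q-Policy framework of Cherukuri, Lala and Yardi stores an action-value table in the amplitudes of a state $|Q\rangle$ and applies Bellman backups to that state. We ask how many copies of $|Q\rangle$ one backup consumes when the copies are the only record of the table. We consider nonnegative tables with $N$ entries, a fixed number of actions and bounded conditioning. At small constant error, a policy-evaluation backup takes $\Theta(N^{1/3})$ copies and a greedy backup takes $\Theta(N/\log^3N)$ copies. Both are cheaper than reading the table out, yet exponential in the number of qubits. For every sufficiently small error $\epsilon$, the greedy cost is
$$\Theta\!\left(\min\left\{\frac{N}{\epsilon^4\log^3(N/\epsilon)},\ \frac{N}{\epsilon^2\log(N/\epsilon)}\right\}\right).$$

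## 1 Introduction

Amplitude encoding fits a table of $N$ action values into $\lceil\log_2N\rceil$ qubits. Q-Policy [1] builds on this compression by proposing a circuit that sends $|Q\rangle$ to the encoding of its Bellman backup. That framework also keeps the table in a classical data structure and reads it out in every iteration. It is natural to ask what a backup costs without the classical table.

There are two obstacles. First, adding the reward requires a phase convention, since $Q$ and $-Q$ are the same physical state but have different backups. Nonnegative tables remove this ambiguity in principle, but the convention must still be extracted from the copies. Second, the greedy backup takes a maximum over actions, which is neither linear nor smooth.

In this work, we determine the cost of each obstacle. The upper bounds come from one protocol, Q-Backup, and the lower bounds hold against all quantum channels.

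## Contributions and Scope

- **Evaluation Backup:** Applying $Q\mapsto r+\gamma P^\pi Q$ at constant error takes $\Theta(N^{1/3})$ copies (Theorem 5.1).
- **Greedy Backup:** We give upper and lower bounds that match in both $N$ and $\epsilon$, including logarithmic factors (Theorems 5.2 and 5.3).
- **Coherent Evaluation:** We construct a channel that evaluates an analytic vector function of unknown amplitudes and pays for its variance in only one direction (Lemma 4.2).

**Scope and Positioning:** The results count copies, not gates. They are purely mathematical, and we report no experiments.

## 2 Related Work

### 2.1 Quantum reinforcement learning

Algorithms with a generative model [2, 3] count queries to the environment and store values explicitly. Quantum policy iteration [4] prepares value states and then measures them. Theorem 5.1 of [1] claims an inexpensive coherent backup under a QRAM-like assumption. Our lower bounds show that the register alone cannot support such an update, even for deterministic transitions.

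### 2.2 Adding unknown states

Unknown states cannot be superposed universally [5, 6], and Gavorová [7] extends the obstruction to any number of copies. Oszmaniec et al. [6] give a probabilistic protocol when the overlaps with a reference vector are known. We assume only nonnegativity. Our hard inputs for evaluation are random subset states, which are known to resemble Haar-random states [8, 9]. The exponent $1/3$ balances the collision and uniform-overlap terms that appear in those works.

### 2.3 Nonlinear amplitude transformations

Polynomial transformations of amplitudes are available from a state-preparation unitary [10, 11] or from copies [12, 13]. The closest work, by Renders et al. [13], optimizes the copies used within one family of circuits. Li et al. [14] separate coherent from measurement-based processing for other tasks. For the two backups, the best worst-case upper bound we know in the literature is the $O(N/\epsilon^2)$ of tomography, and we know of no earlier lower bound that grows with $N$.

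### 2.4 Approximation and moment matching

Pairing smooth approximation with moment-matching priors is a standard method in functional estimation [15–17]. We adapt it to a quantum output. Jackson kernels and improved approximation near an endpoint are classical [18]. Our loading steps draw on phase references [19], Gaussian approximation of pure states [20] and Poisson approximation [21].

## 3 Background and Preliminaries

### 3.1 Reinforcement Learning

An MDP has $S\ge2$ states, $A\ge2$ actions, $N=SA$, rewards $r\in\mathbb R^N$, a transition matrix $P\in\mathbb R^{N\times S}$ and a discount $\gamma\in(0,1)$. Put
$$V_\pi(Q)_s=\sum_a\pi(a\mid s)Q(s,a),\qquad V(Q)_s=\max_aQ(s,a).$$
The *evaluation backup* is $T_\pi Q=r+\gamma PV_\pi(Q)$, and the *greedy backup* is $TQ=r+\gamma PV(Q)$. Unmarked norms are Euclidean or operator norms. Both $V_\pi$ and $V$ are 1-Lipschitz.

### 3.2 Amplitude Encoding

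For $y\ne0$, let $|y\rangle=y/\|y\|$. The *infidelity* of $\rho$ to $|y\rangle$ is $1-\langle y|\rho|y\rangle$, which is linear in $\rho$. Its square root is the purified distance, a metric that contracts under channels and bounds the trace distance. The purified distance between $|x\rangle$ and $|y\rangle$ is at most $\|\beta x-y\|/\|y\|$ for every scalar $\beta$. Thus a fixed number of infidelities may be added at the cost of a constant factor.

### 3.3 Coherent States

In the Fock space $\mathcal F=\bigoplus_j\mathrm{Sym}^j(\mathbb C^N)$, the coherent state of $z\in\mathbb C^N$ is
$$|z\rangle_c=e^{-\|z\|^2/2}\bigoplus_{j\ge0}z^{\otimes j}/\sqrt{j!}.$$
Coherent states factor over orthogonal modes, are linearly independent and span a dense subspace. Throughout, $\zeta$ has independent circular complex Gaussian entries with $\mathbb E|\zeta_i|^2=1$. We use these standard facts:

- Measuring the total particle number leaves $\mathrm{Poisson}(\|z\|^2)$ copies of $|z\rangle$.
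- Counting each mode gives independent $\mathrm{Poisson}(|z_i|^2)$ variables.
- Heterodyne measurement returns $z+\zeta$.
- Beam splitters turn $|\sqrt3z\rangle_c$ into $|z\rangle_c^{\otimes3}$.
- (Bargmann [22].) The functions $w\mapsto\langle\psi|w\rangle_c$, for $\psi\in\mathcal F$, are exactly the square-integrable functions $e^{-\|w\|^2/2}G(w)$ with $G$ entire. Moreover $\|\psi\|^2=\pi^{-N}\int|\langle\psi|w\rangle_c|^2dw$.

## 4 Q-Backup: Bellman Updates from Copies

### 4.1 Framework Overview

Q-Backup converts its copies into a coherent state, replaces the backup by an entire function, and evaluates that function without measuring it. Write $L=\log(N/\epsilon)$, with natural logarithms, and let $z_s\in\mathbb C^A$ be the block of $z$ at state $s$. Constants in $\lesssim,\asymp,O,\Omega,\Theta$ depend only on $A$ and on the parameter $\kappa$ of Section 5.1.

**Algorithm 1: Q-Backup.** Select a row below, with $C_0$ a large constant and $n$ rounded up.

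| Case | $n$ | Loader (Lemma 4.1) | Local function $g(z)_s$ |
|---|---|---|---|
| Evaluation | $C_0(N^{1/3}\epsilon^{-4/3}+\epsilon^{-2})$ | (a) | $V_\pi(z)_s$ |
| Greedy, $\epsilon>1/L$ | $C_0N/(\epsilon^4L^3)$ | (a) | $g_2(z_s)$, with $\lambda=(\frac{\log n}{6A})^{3/4}$ |
| Greedy, $\epsilon\le1/L$ | $C_0N/(\epsilon^2L)$ | (b) | $g_1(z_s)$, with $\lambda=(\frac{\log n}{2A})^{1/2}$ |

1. **Loading:** Use $O(n)$ copies to prepare $|z\rangle_c$ with $z\approx\sqrt nQ$.
2. **Smoothing:** Set $F(z)=r+\gamma Pg(z)/\sqrt n$, with $g_1,g_2$ from Lemma 4.3.
3. **Variance reduction (last row only):** Compute $\tilde y=T\chi$ from the loader's classical estimate $\chi$. Replace $F$ by $\tilde F=\tilde y+\Pi F$, where $\Pi$ projects onto $\tilde y^\perp$.
4. **Coherent evaluation:** Apply the channel of Lemma 4.2.

### 4.2 Loading the Value Function

**Lemma 4.1 (Loading).** *Let $Q\ge0$ be an unknown unit vector.*

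*(a) From $6n$ copies one can prepare, up to trace distance $e^{-n}$, a mixture of states $|e^{i\phi}\sqrt nQ\rangle_c$ with*
$$\mathbb E|e^{i\phi}-1|^2\lesssim n^{-1}+\sqrt N\,n^{-3/2}.$$

*(b) From $2n$ copies one can obtain a classical unit vector $\chi\ge0$ and a quantum state with the following properties. The distance $\Delta=\|\chi-Q\|$ satisfies $\mathbb E\Delta^4\le4N^2/n^2$. Given $\chi$, the state has infidelity at most $4\Delta^4$ to $|z\rangle_c$, where $z=\sqrt n(Q+\frac12\Delta^2\chi)$.*

### 4.3 Coherent Bellman Update

**Lemma 4.2 (Coherent Evaluation).** *Let $F:\mathbb C^N\to\mathbb C^N$ be entire, with at most exponential growth. There is a channel that, whenever $F(z)\ne0$, maps $|z\rangle_c$ to a state whose infidelity to $f=F(z)/\|F(z)\|$ is at most*
$$\frac{\operatorname{Var}\langle f,F(z+\zeta)\rangle}{\|F(z)\|^2}.$$

Measuring $z+\zeta$ and computing $F$ would incur the variance of all $N$ coordinates. The channel incurs only the variance along $f$. It can therefore use much sharper, and noisier, approximations of the maximum.

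### 4.4 Smoothing the Maximum

For $z\in\mathbb C$ put $z^\pm=(|z|\pm\operatorname{Re}z)/2$. Both maps are 1-Lipschitz.

**Lemma 4.3 (Smoothing).** *For every $\lambda>0$ there are entire functions $g_1,g_2$ on $\mathbb C^A$ with*
$$\big|g_1(z)-\max_a\operatorname{Re}z_a\big|\lesssim\lambda^{-1}\exp\Big(\lambda\sum_a|\operatorname{Im}z_a|\Big),$$
$$\big|g_2(z)-\max_az_a^+\big|\lesssim\big(\lambda^{-1}\|z\|^{1/2}+\lambda^{-2}\big)\exp\Big(\lambda\sum_a\sqrt{z_a^-}\Big).$$

## 5 Theoretical Analysis

### 5.1 Assumptions

Fix $A\ge2$ and $\kappa\ge2$. Let $y$ denote the backed-up table, $T_\pi Q$ or $TQ$.

- **(A1) Nonnegativity.** $Q\ge0$ has known norm, and units are chosen so that $\|Q\|=1$.
- **(A2) Conditioning.** $\gamma\|P\|\le\kappa\|y\|$.
- **(A3) Copy Access.** The MDP and policy are known. The table $Q$ is available only through copies of $|Q\rangle$.

Let $\mathsf C_{\rm eval}(N,\epsilon)$ be the least number of copies such that, for every MDP and policy, some channel outputs $|T_\pi Q\rangle$ within trace distance $\epsilon$ for all $Q$ satisfying (A1) and (A2). Define $\mathsf C_{\rm greedy}(N,\epsilon)$ likewise for $T$. Our upper bounds achieve the stronger guarantee of infidelity $\epsilon^2$. Complete proofs are in Appendix A.

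### 5.2 Copy Complexity of Evaluation

**Theorem 5.1 (Evaluation Backup).** *For $0<\epsilon\le1/4$,*
$$N^{1/3}\ \lesssim\ \mathsf C_{\rm eval}(N,\epsilon)\ \lesssim\ N^{1/3}\epsilon^{-4/3}+\epsilon^{-2}.$$

**Proof sketch.** The function $F$ is affine, so the phase error of the loader dominates. For the lower bound, take $Q$ uniform on a random set of about $N^{2/3}$ states. With $n\ll N^{1/3}$ copies, the output amplitudes lie almost entirely in Fourier degree $n$. Coherence between the reward and $Q$ requires weight in neighboring degrees.

### 5.3 Copy Complexity of the Greedy Backup

Define
$$\mathsf B(N,\epsilon)=\min\left\{\frac N{\epsilon^4L^3},\ \frac N{\epsilon^2L}\right\}.$$

**Theorem 5.2 (Greedy Upper Bound).** *For $0<\epsilon\le1/4$, $\mathsf C_{\rm greedy}(N,\epsilon)\lesssim\mathsf B(N,\epsilon)$.*

**Proof sketch.** Lemma 4.2 tolerates a variance of $n^{3/4}$ per state. This allows $\lambda\asymp\log^{1/2}n$ for $g_1$, whose squared relative bias is then about $N/(n\log n)$. It allows $\lambda\asymp\log^{3/4}n$ for $g_2$, whose squared relative bias is about $\sqrt{N/(n\log^3n)}$.

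**Theorem 5.3 (Greedy Lower Bound).** *There is a constant $\epsilon_0>0$ such that $\mathsf C_{\rm greedy}(N,\epsilon)\gtrsim\mathsf B(N,\epsilon)$ for all $S\ge2$ and $0<\epsilon\le\epsilon_0$. This holds even when $r=0$ and every transition is a self-loop.*

**Proof sketch.** In each state, one action has a fixed value $b$ and another has a random value $X$. We attach to $X$ a sign that is uncorrelated with every polynomial of degree below $2L$. No channel's output can correlate appreciably with this sign, whereas $\max(X,b)$ does.

**Implication.** At any fixed, sufficiently small error, the two backups cost $\Theta(N^{1/3})$ and $\Theta(N/\log^3N)$ copies. The greedy rate changes regime at $\epsilon\asymp1/\log N$.

## 6 Discussion

Reading out a nonnegative table to small constant accuracy takes $\Omega(N)$ copies. Indeed, there are $2^{\Omega(N)}$ well-separated such tables, while $o(N)$ copies lie in a symmetric subspace of dimension $2^{o(N)}$. A greedy backup can therefore be performed on a table that cannot be learned from the same copies. The saving, however, is exactly of order $\log^3N$.

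Nonnegativity plays two roles. It supplies the phase convention needed to add the reward. It also places typical entries of $\sqrt nQ$ near the endpoint of a half-line when $n\ll N$. Approximation is sharper there, which explains the third power of the logarithm.

## 7 Conclusion

We determined the copy complexity of the evaluation backup at constant error, and of the greedy backup at every small error. Coherent processing beats readout polynomially for the first and polylogarithmically for the second. Neither can be performed with a number of copies polynomial in the size of the register.

## References

1. K. Cherukuri, A. Lala, Y. Yardi. Q-Policy: Quantum-enhanced policy evaluation for scalable reinforcement learning. arXiv:2505.11862.
2. D. Wang, A. Sundaram, R. Kothari, A. Kapoor, M. Roetteler. Quantum algorithms for reinforcement learning with a generative model. ICML, 2021.
3. J. F. Doriguello. Improved quantum algorithms for reinforcement learning under a generative model. arXiv:2608.02826.
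4. E. A. Cherrat, I. Kerenidis, A. Prakash. Quantum reinforcement learning via policy iteration. *Quantum Mach. Intell.*, 2023.
5. U. Alvarez-Rodriguez, M. Sanz, L. Lamata, E. Solano. The forbidden quantum adder. arXiv:1411.4534.
6. M. Oszmaniec, A. Grudka, M. Horodecki, A. Wójcik. Creation of superposition of unknown quantum states. arXiv:1505.04955.
7. Z. Gavorová. Topologically driven no-superposing theorem with a tight error bound. arXiv:2111.02391.
8. F. G. Jeronimo, N. Magrafta, P. Wu. Pseudorandom and pseudoentangled states from subset states. arXiv:2312.15285.
9. T. Giurgica-Tiron, A. Bouland. Pseudorandomness from subset states. arXiv:2312.09206.
10. N. Guo, K. Mitarai, K. Fujii. Nonlinear transformation of complex amplitudes via quantum singular value transformation. *Phys. Rev. Research*, 2024.
11. A. G. Rattew, P. Rebentrost. Non-linear transformations of quantum amplitudes. arXiv:2309.09839.
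12. Z. Holmes, N. Coble, A. T. Sornborger, Y. Subaşı. On nonlinear transformations in quantum computation. arXiv:2112.12307.
13. J. Renders, C. Damour, F. Cadet, J. Wang. Nonlinear amplitude transformations on unknown quantum states. arXiv:2612.03372.
14. Z. Li, E. Theil, A. W. Harrow, I. Chuang. An exponential sample-complexity advantage for coherent quantum inference. arXiv:2605.21457.
15. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
16. G. Valiant, P. Valiant. Estimating the unseen. STOC, 2011.
17. Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
18. R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.
19. S. Bartlett, T. Rudolph, R. Spekkens. Reference frames, superselection rules, and quantum information. *Rev. Mod. Phys.*, 2007.
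20. C. Butucea, M. Guţă, M. Nussbaum. Local asymptotic equivalence of pure states ensembles and quantum Gaussian white noise. *Ann. Statist.*, 2018.
21. I. Kontoyiannis, P. Harremoës, O. Johnson. Entropy and the law of small numbers. *IEEE Trans. Inf. Theory*, 2005.
22. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.*, 1961.

# Technical Appendix

## A Proofs

### Proof of Lemma 4.1

Put $\alpha=\sqrt nQ$.

**Part (a).** Draw $J\sim\mathrm{Poisson}(3n)$ and keep $J$ copies. Chernoff's bound gives $\Pr(J>6n)\le e^{-n}$. The untruncated mixture equals $|e^{i\theta}\sqrt3\alpha\rangle_c$ averaged over a uniform phase $\theta$. Split it into three copies of $|e^{i\theta}\alpha\rangle_c$, which share the same $\theta$.

Count the modes of the first copy, obtaining $X_i\sim\mathrm{Poisson}(\alpha_i^2)$. Heterodyne the second, obtaining $Y=e^{i\theta}\alpha+\zeta$. With $\beta=\sqrt{n/N}$, set
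$$Z=\sum_i(\sqrt{X_i}+\beta)Y_i.$$

For a nonnegative random variable $H$, Hölder's inequality gives
$$(\mathbb EH^2)^3\le(\mathbb EH)^2\,\mathbb EH^4.\tag{1}$$
Hence $\mathbb E\sqrt{X_i}\ge\alpha_i^2/\sqrt{1+\alpha_i^2}$. So $\mathbb E[Z\mid\theta]=me^{i\theta}$, where
$$m\ge\sum_i\Big(\frac{\alpha_i^3}{\sqrt{1+\alpha_i^2}}+\beta\alpha_i\Big)\ge\frac n2\min(1,\sqrt\beta).$$
The last step keeps only the first term when $\alpha_i\ge1$ and uses AM–GM otherwise.

Also $\operatorname{Var}\sqrt{X_i}\le\mathbb E(\sqrt{X_i}-\alpha_i)^2\le1$, so
$$\operatorname{Var}(Z\mid\theta)\le n+\sum_i\mathbb E(\sqrt{X_i}+\beta)^2\le5n.$$
Rotate the third copy by $e^{-i\arg Z}$. The remaining phase satisfies $|e^{i\phi}-1|\le2|Z-me^{i\theta}|/m$. Therefore $\mathbb E|e^{i\phi}-1|^2\le20n/m^2$, which is the claim.

**Part (b).** Measure $n$ copies in the standard basis, with counts $X_i$, and put $\chi_i=\sqrt{X_i/n}$. A binomial variable $X$ of mean $m>0$ satisfies
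$$\mathbb E(\sqrt X-\sqrt m)^4\le\min\Big\{\mathbb E(X-m)^2,\frac{\mathbb E(X-m)^4}{m^2}\Big\}\le\min\Big\{m,3+\frac1m\Big\}\le4.$$
Minkowski's inequality now gives $\mathbb E\Delta^4\le4N^2/n^2$.

Since $\langle\chi,Q\rangle=1-\Delta^2/2\ge0$, we can write $Q=\sqrt{1-p}\,\chi+\sqrt p\,\psi$, with $\psi\perp\chi$ a unit vector and $p\le\Delta^2$. The isometry
$$\mathrm{Sym}^n(\mathbb C^N)\to\bigoplus_{j\le n}\mathrm{Sym}^j(\chi^\perp)$$
that deletes the particles in mode $\chi$ sends $Q^{\otimes n}$ to $\Phi=\bigoplus_j\sqrt{b_j}\,\psi^{\otimes j}$. Here $b$ is the law of $J\sim\mathrm{Bin}(n,p)$.

Let $a$ be the annihilation operator of mode $\psi$. The displaced number operator $(a-\sqrt{np})^*(a-\sqrt{np})$ dominates the projection orthogonal to its kernel. For $p<1$, we have $(j+1)b_{j+1}=b_j(n-j)p/(1-p)$. Thus the infidelity of $\Phi$ to $|\sqrt{np}\,\psi\rangle_c$ is at most
$$\|(a-\sqrt{np})\Phi\|^2=\frac p{1-p}\,\mathbb E\big(\sqrt{n-J}-\sqrt{n(1-p)}\big)^2\le\frac{p^2}{1-p}.$$
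The infidelity is also at most 1, so it is at most $4p^2\le4\Delta^4$ for every $p$. Finally, prepare mode $\chi$ in the coherent state of amplitude $\sqrt n$. The resulting parameter is $\sqrt n(\chi+\sqrt p\,\psi)=z$. ∎

### Proof of Lemma 4.2

**1. The channel.** On the span of the coherent states, define a linear operator by
$$B|w\rangle_c=F(w)\otimes|w\rangle_c.$$
For $u,z\in\mathbb C^N$, consider the function $w\mapsto\langle u,F(w)\rangle\,{}_c\langle z|w\rangle_c$. It is $e^{-\|w\|^2/2}$ times an entire function, and its squared modulus is $|\langle u,F(w)\rangle|^2e^{-\|w-z\|^2}$. By Bargmann's theorem, $u\otimes|z\rangle_c$ lies in the domain of $B^*$, and
$$\|B^*(u\otimes|z\rangle_c)\|^2=\mathbb E|\langle u,F(z+\zeta)\rangle|^2.\tag{2}$$
Thus $B^*$ is densely defined and $B$ is closable. Let $\bar B=WH$ be the polar decomposition of its closure. The channel applies the partial isometry $W$ and discards $\mathcal F$. On $\ker W$ it outputs a fixed state.

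**2. Its fidelity.** The vector $|z\rangle_c$ lies in the domain of $H^2=B^*\bar B$. Let $m_j$ be the moments of the spectral measure of $H$ in this state. Then $m_2=\|F(z)\|^2$. By (2) and the mean value property,
$$m_4=m_2\,\mathbb E|\langle f,F(z+\zeta)\rangle|^2=m_2(m_2+v),\qquad v=\operatorname{Var}\langle f,F(z+\zeta)\rangle.$$
We have $f\otimes|z\rangle_c=WH|z\rangle_c/\sqrt{m_2}$ and $W^*WH=H$. So the inner product of $f\otimes|z\rangle_c$ with $W|z\rangle_c$ is $m_1/\sqrt{m_2}$. By (1), the fidelity is at least
$$\frac{m_1^2}{m_2}\ge\frac{m_2^2}{m_4}\ge1-\frac v{m_2}.\qquad∎$$

### Proof of Lemma 4.3

Let $K(t)$ be the probability density proportional to $(\sin(t/4)/t)^4$. It is even and entire, and $|K(t+is)|\lesssim e^{|s|}(1+|t|)^{-4}$. Put $K_\lambda(u)=\prod_a\lambda K(\lambda u_a)$. The identity $\int_{\mathbb R^A}K_\lambda(u-x)\,dx=1$ extends analytically to all complex $u$. For $j=1,2$,
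$$\int_{\mathbb R^A}\|x-\operatorname{Re}u\|^j\,|K_\lambda(u-x)|\,dx\lesssim\lambda^{-j}\exp\Big(\lambda\sum_a|\operatorname{Im}u_a|\Big).\tag{3}$$
The first claim follows from (3) with $g_1(z)=\int(\max_ax_a)K_\lambda(z-x)\,dx$.

Next, $G(u)=\int(\max_ax_a^2)K_\lambda(u-x)\,dx$ is entire and even in each variable. So $G(u)=g_2(u_1^2,\dots,u_A^2)$ for an entire function $g_2$. If $u_a^2=z_a$ for all $a$, then $(\operatorname{Re}u_a)^2=z_a^+$ and $(\operatorname{Im}u_a)^2=z_a^-$. Hence
$$\big|\max_ax_a^2-\max_az_a^+\big|\le2\|z\|^{1/2}\|x-\operatorname{Re}u\|+\|x-\operatorname{Re}u\|^2,$$
and (3) gives the second claim. ∎

### Proof of Theorem 5.1

**1. Bias and variance.** These estimates apply to every row of Algorithm 1. Put $\alpha=\sqrt nQ$ and $\nu=\max_s\operatorname{Var}g(z+\zeta)_s$. Let $V_\bullet$ be $V_\pi$ or $V$, as appropriate. The variables $g(z+\zeta)_s$ are independent across $s$. By (A2), for every vector $u$,
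$$\frac{\|F(z)-y\|^2}{\|y\|^2}\le\frac{\kappa^2}n\|g(z)-V_\bullet(\alpha)\|^2,\qquad\frac{\operatorname{Var}\langle u,F(z+\zeta)\rangle}{\|y\|^2}\le\frac{\kappa^2\nu}n\|u\|^2.\tag{4}$$
Applying Lemma 4.2 to $F$ therefore gives infidelity to $|y\rangle$ of order at most
$$\frac{\|g(z)-V_\bullet(\alpha)\|^2+\nu}n.\tag{5}$$
Here we may assume $\|F(z)\|\ge\|y\|/2$, since otherwise (5) is at least a positive constant.

**2. Upper bound.** For evaluation, $\nu\le1$ and $\|g(z)-V_\pi(\alpha)\|^2\le n|e^{i\phi}-1|^2$. By Lemma 4.1(a), the infidelity is $O(n^{-1}+\sqrt Nn^{-3/2})$. This is at most $\epsilon^2$ for large $C_0$.

**3. The hard instance.** Use states $0,\dots,M$, where $M=S-1$, and let every transition be a self-loop. Put $r(s,a)=\gamma\mathbf 1[s=0]$, and let $\pi$ always choose action 1. Let $Q(s,1)=q_s$ for a unit vector $q\ge0$ supported on $1,\dots,M$, with all other entries zero. Then (A2) holds. After discarding the action register, the target is $(|0\rangle+|q\rangle)/\sqrt2$. An output $\rho$ within trace distance $1/4$ has $\operatorname{Re}\langle q|\rho|0\rangle\ge1/4$.

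At least one copy is needed, because the table concentrated at $(0,1)$ has target $|0\rangle$, at trace distance $1/\sqrt2$ from those above. Suppose $1\le n\le\delta M^{1/3}$ copies suffice, for a small constant $\delta$.

Put $p=M^{-1/3}$ and $k=pM$. Let $x\in\{0,1\}^M$ have independent Bernoulli$(p)$ entries, with weight $|x|$. For a Stinespring isometry $W$ of the channel, write
$$\Psi(x)=W(x/\sqrt k)^{\otimes n}=\sum_{s=0}^M|s\rangle\otimes\Psi_s(x).$$
Give such functions their $L^2$ norm, and define
$$\mathcal B(\Phi,\Phi')=k^{-1/2}\,\mathbb E\Big\langle\Phi_0,\sum_{s\ge1}x_s\Phi'_s\Big\rangle.$$
Correctness at $q=x/\|x\|$ and Jensen's inequality give
$$\operatorname{Re}\mathcal B(\Psi,\Psi)\ge\tfrac14\,\mathbb E(|x|/k)^{n+1/2}\ge\tfrac14.\tag{6}$$

**4. Concentration in degree $n$.** Expand in the orthonormal basis $\varphi_I=\prod_{s\in I}\varphi_s$, where $\varphi_s=(x_s-p)/\sqrt{p(1-p)}$. Let $\Psi'$ be the degree-$n$ part of $\Psi$.

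Since $\mathbb E[x_{i_1}\cdots x_{i_j}|x|]\le(k+j)\mathbb E[x_{i_1}\cdots x_{i_j}]$, we have $\|\Psi\|^2\le\prod_{j<n}(1+j/k)\le e^{\delta^2}$. Only tuples of distinct indices contribute to $\Psi'$, so
$$\|\Psi'\|^2=(1-p)^n\prod_{j<n}(1-j/M)\in[1-2\delta,1].$$
Hence $\|\Psi-\Psi'\|^2\lesssim\delta$.

**5. Bounding the form.** Let $\Phi'$ have degree at most $n$. Write $\Phi'=G_s+\varphi_sD_s$, where $G_s$ and $D_s$ do not depend on $x_s$. Then
$$\mathbb E\big[x_s\|\Phi'(x)\|^2\big]\le2p\|\Phi'\|^2+2\|D_s\|^2,\qquad\sum_s\|D_s\|^2\le n\|\Phi'\|^2.$$
Summing over $s$ and using $n\le k$ gives $\mathbb E[|x|\,\|\Phi'(x)\|^2]\le4k\|\Phi'\|^2$. By Cauchy–Schwarz, $|\mathcal B(\Phi,\Phi')|\le2\|\Phi\|\|\Phi'\|$. Therefore
$$|\mathcal B(\Psi,\Psi)-\mathcal B(\Psi',\Psi')|\lesssim\sqrt\delta.$$

For $|I|=|I'|$, the quantity $\mathbb E[x_s\varphi_I\varphi_{I'}]$ vanishes unless $I=I'$. In that case it equals $1-p$ if $s\in I$, and $p$ otherwise. Cauchy–Schwarz for each $I$ gives
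$$|\mathcal B(\Psi',\Psi')|\le\sqrt{(n+p^2M)/k}\le\sqrt{2\delta}.$$
For small $\delta$, this contradicts (6). ∎

### Proof of Theorem 5.2

**Case 1: $\epsilon>1/L$.** Here $L\le\log N+\log L$, so $L\le2\log N$. For large $C_0$, it follows that $n\ge\sqrt N$, $L\le4\log n$ and $N\lesssim n\log^3n$.

By Lemma 4.1(a) and Markov's inequality, $|e^{i\phi}-1|\le n^{-1/3}$ except with probability $O(n^{-1/4})$. When this bound holds, $z=e^{i\phi}\alpha$ satisfies
$$\|z-\alpha\|^2\le n^{1/3},\qquad z_i^-=\tfrac14\alpha_i|e^{i\phi}-1|^2\le n^{-1/6}.$$
In particular, $\lambda\sqrt{z_i^-}\lesssim1$. Lemma 4.3 and $\sum_s\|\alpha_s\|\le\sqrt{Nn}$ now give
$$\frac{\|g(z)-V(\alpha)\|^2}n\lesssim n^{-2/3}+\eta+\eta^2,\qquad\eta=\frac{\sqrt{N/n}}{\lambda^2}\lesssim\frac{\epsilon^2}{\sqrt{C_0}}.$$

For the variance, we use
$$\sqrt{(z_i+\zeta_i)^-}\le\sqrt{z_i^-}+\sqrt{|\zeta_i|},\qquad2\lambda\sqrt t\le\tfrac12t^2+\tfrac32\lambda^{4/3}.$$
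Since $\lambda\gtrsim1$ and $\|z_s\|\le\sqrt n$, Lemma 4.3 gives
$$\mathbb E\big|g_2(z_s+\zeta_s)-\max_az_{s,a}^+\big|^2\lesssim1+e^{3A\lambda^{4/3}/2}\,\mathbb E\big[(\sqrt n+\|\zeta_s\|)e^{\|\zeta_s\|^2/2}\big]\lesssim n^{3/4}.$$
Thus $\nu\lesssim n^{3/4}$. By (5), the total infidelity is $O(\epsilon^2/\sqrt{C_0}+n^{-1/4})$. Finally, $n\epsilon^8\ge C_0N/L^7\gtrsim C_0$, so the infidelity is at most $\epsilon^2$ for large $C_0$.

**Case 2: $\epsilon\le1/L$.** Now $n\ge C_0N/\epsilon$, so $\log n\ge L$. Put $\eta=\sqrt{N/n}/\lambda$, so that $\eta^2\lesssim\epsilon^2/C_0$.

The vector $z$ from Lemma 4.1(b) is real, and $\|z-\alpha\|=\sqrt n\Delta^2/2$. Lemma 4.3, estimate (4) and the bound $\mathbb Ee^{2\lambda|\operatorname{Im}\zeta_i|}\le2e^{\lambda^2}$ give
$$\|F(z)-y\|\lesssim(\eta+\Delta^2)\|y\|,\qquad\nu\lesssim e^{A\lambda^2}=\sqrt n.$$

Except with probability $O(\mathbb E\Delta^4)$, we have $\kappa\Delta\le1/2$. Assume this. By (A2), $\|\tilde y-y\|\le\kappa\Delta\|y\|$. Write $y=\beta\tilde y+\Pi y$. Then $|\beta-1|\le2\kappa\Delta$ and $\|\Pi y\|\le\kappa\Delta\|y\|$, so
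$$\|\beta\tilde F(z)-y\|=\|(\beta-1)\Pi y+\beta\Pi(F(z)-y)\|\lesssim(\eta+\Delta^2)\|y\|.$$

Also $\|\tilde F(z)\|\ge\|\tilde y\|\ge\|y\|/2$. Hence $f=\tilde F(z)/\|\tilde F(z)\|$ satisfies $\|\Pi f\|\lesssim\eta+\Delta$. The function $\langle f,\tilde F\rangle$ differs from $\langle\Pi f,F\rangle$ by a constant. By (4), Lemma 4.2 therefore prepares $f$ with infidelity $O((\eta^2+\Delta^2)/\sqrt n)$.

Add the loading error and average over $\chi$, using $\mathbb E\Delta^2\le2N/n$. The total infidelity is of order at most
$$\frac{N^2}{n^2}+\eta^2+\frac N{n^{3/2}}\lesssim\frac{N^2}{n^2}+\eta^2\lesssim\frac{\epsilon^2}{C_0}.\qquad∎$$

### Proof of Theorem 5.3

We first construct the prior for a single entry.

**Lemma A.1 (Hidden Sign).** *For integers $1\le\ell\le k$, there are a finitely supported random pair $(X,\sigma)\in[0,\infty)\times\{\pm1\}$ and numbers $h\asymp\ell k^{-3/2}$ and $0\le b\lesssim\ell h$ such that*
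$$\big\|\mathbb E\,\sigma\,\omega(X)\big\|_1\le e^{-k},\qquad|\mathbb E\,\sigma(X-b)_+|\gtrsim h,\qquad\mathbb E(X-b)^2\lesssim h^2.$$
*Here $\omega(x)$ is the density operator of the one-mode state $|x\rangle_c$, and $\|\cdot\|_1$ is the trace norm.*

*Proof.* Put $R=\sqrt{k/(8e^3)}$, and define
$$x_i=R\sin^2\frac{\pi i}{8k},\qquad w(\tau)=\Big(\frac{\sin(k\tau/2)}{k\sin(\tau/2)}\Big)^6.$$
Draw $J\in\{-4k+1,\dots,4k\}$ with probability proportional to $w(\pi J/(4k))$. Set $X=x_{\ell+J}$ and $\sigma=(-1)^J$. Since $w(0)=1$ and $w(\pi j/(4k))\le(4/|j|)^6$, we have $\Pr(J=0)\gtrsim1$ and $\mathbb EJ^4\lesssim1$.

*The sign is hidden.* The function $w$ is a trigonometric polynomial of degree $3(k-1)$. The variable $X$ is one of degree 1 in $\pi J/(4k)$. Also $\sum_j(-1)^je^{i\pi mj/(4k)}=0$ for integers $|m|<4k$. Hence $\mathbb E\,\sigma X^j=0$ for $0\le j<k$.

For real $x$, we have $|x\rangle_c=e^{ixG}|0\rangle_c$, where the quadrature $G$ is standard normal in the vacuum. By the Leibniz rule and Lyapunov's inequality,
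$$\|\omega^{(k)}(x)\|_1\le2^k\big\|G^k|0\rangle_c\big\|\le\sqrt{8^kk!}.$$
On $[0,R]$, the degree-$(k-1)$ Taylor polynomial of $\omega$ therefore has error at most $(8eR^2/k)^{k/2}=e^{-k}$. This proves the first claim.

*The maximum detects the sign.* The variable $X$ takes values among the nodes $x_0<\dots<x_{4k}$, and
$$x_{\ell+j}-x_\ell=R\sin\frac{\pi(2\ell+j)}{8k}\,\sin\frac{\pi j}{8k}.$$
Put $h=x_\ell-x_{\ell-1}\asymp R\ell/k^2$. The identity gives $x_{\ell+1}-x_\ell\ge h$, $x_\ell\lesssim\ell h$ and $|X-x_\ell|\lesssim hJ^2$.

The tent function
$$t(x)=(x-x_\ell+h)_+-2(x-x_\ell)_++(x-x_\ell-h)_+$$
equals $h$ at $x_\ell$ and vanishes at every other node. The event $X=x_\ell$ forces $J\in\{0,-2\ell\}$, and hence $\sigma=1$. So $\mathbb E\,\sigma t(X)\gtrsim h$. One of the three choices $b\in\{x_\ell,x_\ell\pm h\}$ must therefore satisfy the second claim. Each choice is nonnegative, and each satisfies the third claim because $\mathbb EJ^4\lesssim1$. ∎

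We now prove the theorem.

**1. The hard instance.** Fix a small constant $\delta>0$, and let $\epsilon\le\epsilon_0\le\delta^2$. Put
$$M=S-1,\qquad k=\lceil2L\rceil,\qquad\ell=\min\{k,\lfloor\delta^2/\epsilon\rfloor\}.$$
Take $h,b$ from Lemma A.1, and set $v_0=\delta h\sqrt M/\epsilon$. Then
$$v_0^2\asymp\frac{\delta^2N\ell^2}{\epsilon^2L^3}\gtrsim\delta^6\,\mathsf B(N,\epsilon).$$
It suffices to rule out $n\le v_0^2/2$ copies. Implicit constants below do not depend on $\delta$.

Use states $0,\dots,M$, with self-loops and $r=0$. Draw independent pairs $(X_s,\sigma_s)$ from Lemma A.1. Define a table by
$$\alpha(0,1)=v_0,\qquad\alpha(s,1)=X_s,\qquad\alpha(s,2)=b\qquad(1\le s\le M),$$
with all other entries zero. For $Q=\alpha/\|\alpha\|$, we have $\|P\|=\sqrt A$ and $\|TQ\|\ge\gamma\sqrt{A/2}$, so (A2) holds. After discarding the action register, the target is $|v\rangle$, where
$$v=(v_0,u),\qquad u_s=b+(X_s-b)_+,\qquad\mathbb E\|u\|^2\lesssim M\ell^2h^2\le\delta^2v_0^2.$$

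**2. Reduction to coherent states.** Suppose $n\le v_0^2/2$ copies suffice. Measuring the particle number of $|\alpha\rangle_c$ yields at least $n$ copies of $|Q\rangle$, except with probability at most $e^{-v_0^2/8}$. Since $L^3\lesssim N/\epsilon$, we have $v_0^2\gtrsim\delta^2/\epsilon$. The failure probability is thus at most $\epsilon$, once $\epsilon_0$ is small in terms of $\delta$.

Some channel therefore maps $|\alpha\rangle_c$ to a state $\rho=\rho(\alpha)$ within trace distance $2\epsilon$ of $|v\rangle$. The input factors over modes, and the pairs $(X_s,\sigma_s)$ are independent. Lemma A.1 and contractivity of the trace norm give
$$\|\mathbb E\,\sigma_s\rho\|_1\le e^{-k}\qquad(1\le s\le M).\tag{7}$$

**3. Correctness makes the residuals small.** Define
$$\xi_s=v_0\rho_{s0}-u_s\rho_{00}\qquad(1\le s\le M).$$
These vanish when $\rho=|v\rangle\langle v|$. The difference $\rho-|v\rangle\langle v|$ has operator norm at most $2\epsilon$, so $\|\xi\|\le2\epsilon(v_0+\|u\|)$. Hence
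$$\mathbb E\|\xi\|^2\lesssim\epsilon^2v_0^2=\delta^2Mh^2.\tag{8}$$
Likewise,
$$\mathbb E(1-\rho_{00})^2\le\mathbb E(1-\rho_{00})\le2\epsilon+\mathbb E\|u\|^2/v_0^2\lesssim\delta^2.\tag{9}$$

**4. The hidden signs make the residuals large.** Write
$$\xi_s=-(X_s-b)_++(v_0\rho_{s0}-b\rho_{00})+(X_s-b)_+(1-\rho_{00}).$$
Multiply by $\sigma_s$ and take expectations.

- The first term has absolute value $\gtrsim h$, by Lemma A.1.
- The second has absolute value at most $(v_0+b)e^{-k}\lesssim v_0\epsilon^2/N^2\le\delta h$, by (7).
- The third has absolute value $\lesssim\delta h$, by Cauchy–Schwarz, Lemma A.1 and (9).

For small $\delta$, we obtain $|\mathbb E\,\sigma_s\xi_s|\gtrsim h$ for every $s$. Thus $\mathbb E\|\xi\|^2\gtrsim Mh^2$, which contradicts (8) when $\delta$ is small enough. ∎

## B Assumption Justification and Discussion

**(A1) Nonnegativity.** With nonnegative rewards, both backups preserve nonnegative tables. Some such promise is needed, because copies do not determine the sign or the norm of $Q$.

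**(A2) Conditioning.** This excludes backups that nearly annihilate the table. Suppose $r\ge0$ and every column of $P$ has sum at most $d$ and an entry at least $1/d$. Then $\|P\|\le\sqrt d$ and $\|TQ\|\ge\gamma/(d\sqrt A)$. So the greedy backup satisfies (A2) for every $Q$ obeying (A1), with $\kappa=d^{3/2}\sqrt A$.

**(A3) Copy Access.** Giving the protocol the whole MDP isolates the cost of the encoding. The lower bounds also hold when the MDP is available only through oracles.

## C Limitations and Extensions

**Limitations.** We do not optimize the dependence on $A$ or $\kappa$. Theorem 5.1 is shown to be tight only at constant error. We give no efficient circuit for the polar isometry. The lower bounds concern one backup of an arbitrary unknown table, and do not restrict algorithms that prepare $|Q^\pi\rangle$ directly from the MDP.

**Extensions.** Theorem 5.2 holds with the maximum replaced by any 1-Lipschitz function $m:\mathbb R^A\to\mathbb R$. One smooths $x\mapsto\sqrt n\,m(x/\sqrt n)$ in Lemma 4.3, and the rest of the proof is unchanged. This covers log-sum-exp backups, clipping and ReLU. By Theorem 5.3, the maximum is a hardest member of this class, up to constants.

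**Future Work.** The copy complexity of $K$ consecutive greedy backups, as $K$ grows, remains open.
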